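# The Computational Price of Adaptive Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast a density estimator can be if it must adapt to the orientation of the data as well as to their local scale. Fix the dimension $d$, and take as the benchmark the best Gaussian kernel density estimator (KDE) on $n$ points, with a full bandwidth matrix at every point. We construct a data dependent kernel that matches this benchmark in time $n^{O(d/\log d)}$ on every bounded density with exponential tails. A data independent kernel needs time $n^{\Omega(d)}$. We then prove that the exponent $d/\log d$ is optimal, assuming that a standard worst-case lattice problem takes exponential quantum time. Every estimator, however many points it draws, needs time $n^{\Omega(d/\log d)}$ even to approach the best single bandwidth matrix. The same lower bound holds for learning mixtures of $n$ Gaussians in a fixed dimension.**

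***Index Terms*—Kernel Density Estimation, Bandwidth Matrix, Data Dependent Kernel, Lattice Problems**

## I. Introduction

A kernel density estimator (KDE) is accurate when its kernel fits the unknown density. In one dimension this is a matter of width. In several dimensions the kernel also has a shape and an orientation, which a bandwidth matrix describes [2], [3], [4].

Ting, Washio, Wells and Zhang [1] took up the long-standing question of whether a KDE can be both fast and adaptive. They identified data independent kernels as the obstacle, and proposed `IKDE`, whose kernel comes from random partitions that shrink where the data are dense. Their notion of adaptivity concerns the size of the kernel. We ask the same question for bandwidth matrices, and we ask how much a data dependent kernel can gain.

Three lines of work bear on this question. First, binning and hashing accelerate a KDE whose kernel has already been chosen [5], [6]. Second, some fast methods do adapt, on the line or along the coordinate axes [7], [8], [9]. Third, statistical theory shows that adaptation needs little extra data, for local bandwidths [10] and for Gaussian mixtures with arbitrary covariances [11]. It gives no fast way to search over orientations.

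We show that no fast way exists, unless lattice problems are much easier than is believed. The least time in which the best adaptive KDE on $n$ points can be matched is

$$n^{\Theta(d/\log d)}.$$

The contributions are:

1) Proving that an estimator with a smaller exponent would decode arbitrary lattices. This gives the lower bound for all estimators.
2) Constructing a data dependent kernel that attains the bound, against every choice of one bandwidth matrix per point.
3) Showing unconditionally that data independent kernels cost $n^{\Theta(d)}$. Data dependence therefore gains a factor of order $\log d$ in the exponent.
4) Deducing that mixtures of $n$ Gaussians in $\mathbb R^d$ cannot be learned in time $F(d)\,n^{o(d/\log d)}$, for any function $F$.

The lower bound differs from earlier hardness results for density estimation in two respects:

- The dimension is a constant while $n$ grows, as in classical nonparametric theory.
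- The hard densities are statistically easy. An ordinary KDE with one suitable matrix estimates them with error $n^{-1/(d+4)}$.

Section II sets up the problem, and Section III introduces the hard densities. Sections IV and V give the upper and lower bounds, which Section VI combines. A discussion and conclusions follow. The longer proofs are in the Appendix.

## II. Adaptive and Fast Density Estimation

The dimension $d\ge2$ is fixed and $n\to\infty$. Multiplicative constants may depend on $d$ and on other fixed parameters. Constants in exponents, as in $n^{O(d/\log d)}$, are absolute. We write $\log$ for $\log_2$, $\|\cdot\|$ for the $L^2$ norm, and

$$\mathrm e(u)=e^{2\pi iu},\qquad \gamma_s(x)=e^{-\pi|x|^2/s^2},\qquad \gamma_s(A)=\sum_{x\in A}\gamma_s(x).$$

The function $\gamma=\gamma_1$ is a probability density. The Fourier transform is $\hat g(\eta)=\int g(x)\,\mathrm e(-\langle\eta,x\rangle)\,dx$.

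Fix $B\ge2$, and let $\mathcal F$ be the class of densities on $\mathbb R^d$ with $\rho(x)\le Be^{-|x|}$. No smoothness is assumed. The *error* of an estimate $f$ is $(\mathbb E\|f-\rho\|^2)^{1/2}$.

### A. Adaptive KDE

Let $\phi_H$ be the density of $N(0,H)$. An adaptive KDE on $X_1,\dots,X_n$ has the form

$$f(x)=\frac1n\sum_{i=1}^n\phi_{H_i}(x-X_i).\tag{1}$$

We use two benchmarks. The weaker one, $R_n(\rho)$, is the infimum of the error of (1) over a single nonrandom matrix $H_1=\dots=H_n$. The stronger one is

$$\mathrm{opt}_n(\rho)=\inf\{\|g-\rho\|:\ g\text{ is a mixture of at most }n\text{ Gaussians}\}.$$

No estimate (1) has error below $\mathrm{opt}_n(\rho)$, even if each $H_i$ is chosen with knowledge of both $\rho$ and the sample.

**Definition 1.** *An estimator is* fully adaptive *if its error is $O(\mathrm{opt}_n(\rho)+1/n)$ uniformly over $\mathcal F$. It is* weakly adaptive *if its error is $O\big((R_n(\rho)+1/n)^{1/d}\big)$ uniformly over $\mathcal F$.*

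Since $\mathrm{opt}_n\le R_n\le\|\rho\|=O(1)$, full adaptivity implies weak adaptivity.

### B. Fast KDE

An *estimator* is a randomized algorithm with input $n$. It draws as many independent points from $\rho$ as it wishes, reads their binary digits, and builds a data structure. This structure determines a function $f$, which is evaluated on request. The *cost* is the worst-case number of bit operations for the preprocessing and one evaluation.

The estimator is thus not limited to the $n$ points of the benchmark, but it pays for every point it reads. `IKDE` on $n$ points, with $t$ partitionings of $\psi$ cells each, uses $O(dnt\psi)$ arithmetic operations [1]. For $t,\psi\le n$, its exponent does not grow with $d$.

### C. Earlier lower bounds

Gaussian mixtures hidden along one direction are hard for statistical query algorithms [12] and, under lattice assumptions, for all algorithms [13], [14]. In these results the dimension tends to infinity. They leave open an algorithm with running time $F(d)\,n^{O(1)}$, which would be fast in every fixed dimension. We know of no earlier result that excludes it.

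## III. Ridge Densities

The hard instances oscillate quickly in one unknown direction $\omega$. A bandwidth matrix that is narrow in that direction handles them well.

**Lemma 1.** *Let $\rho(x)=\gamma(x)G(\langle\omega,x\rangle)$ be a density, where $G,G',G''$ are $O(1)$ and $|\omega|\le n^{1/3}$. Then $R_n(\rho)=O(n^{-4/(3(d+4))})$.*

*Proof.* Take $H=h^2(I+\omega\omega^\top)^{-1}$ and $V\sim N(0,H)$. By Taylor's formula, the bias has norm at most

$$\tfrac12\mathbb E\|\partial_V^2\rho\|=O\big(\mathbb E|V|^2+\mathbb E\langle\omega,V\rangle^2\big)=O(h^2).$$

The integrated variance is at most $\|\phi_H\|^2/n=O(n^{-2/3}h^{-d})$. Choose $h^{d+4}=n^{-2/3}$. □

### A. Hard Gaussian mixtures

For $s\ge1$, let

$$G_s(u)=\sum_{j\in\mathbb Z}e^{-\pi s^2j^2}\mathrm e(ju)=\frac1s\sum_{l\in\mathbb Z}\gamma_s(u-l),\qquad \rho_{\omega,s}(x)=\frac{\gamma(x)G_s(\langle\omega,x\rangle)}{Z},\tag{2}$$

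where $Z$ normalizes the density. The two series agree by Poisson summation. Both $G_s$ and $Z$ lie in $[0.91,1.09]$.

**Definition 2.** *$\mathcal H_n$ is the set of $\rho\in\mathcal F$ that are mixtures of at most $n$ Gaussians with a common covariance and satisfy $R_n(\rho)\le n^{-1/(d+4)}$.*

**Lemma 2.** *For large $n$, if $1\le s\le n^{1/3}$ and $|\omega|\le n^{1/3}$, then $\rho_{\omega,s}$ is within $e^{-n}$ in $L^1$ of a member of $\mathcal H_n$.*

*Proof.* The second series in (2) writes $\rho_{\omega,s}$ as a mixture of Gaussians with covariance $(2\pi)^{-1}(I+\omega\omega^\top/s^2)^{-1}$. The weights are proportional to $\exp(-\pi l^2/(s^2+|\omega|^2))$. Remove the terms with $|l|\ge n/2$, whose total weight is $O(e^{-\pi n^{4/3}/8})$, and renormalize.

The result is in $\mathcal F$ because $\rho_{\omega,s}\le1.2\gamma\le1.4e^{-|x|}$. It is exponentially close to $\rho_{\omega,s}$ in $L^2$ as well, so the bias and variance bounds of Lemma 1 still hold. □

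### B. Data independent kernels

Ridge densities also give a precise form to the obstacle identified in [1].

**Proposition 1.** *Suppose $f(x)=\frac1m\sum_{i=1}^m\kappa(x,X_i)$ is weakly adaptive, where $\kappa$ may depend on $n$ and on random coins, but not on the data. Then $m=\Omega(n^{d/3})$.*

*Proof.* Let $u_\omega(x)=\sin2\pi\langle\omega,x\rangle$, for $\omega\in\mathbb Z^d$ with $\omega_d>0$ and $|\omega|\le n^{1/3}$. The densities $\gamma$ and $\gamma(1+u_\omega/2)$ belong to $\mathcal F$. By Lemma 1, the error on them is uniformly $o(1)$. Put

$$b_\omega(x)=\int\kappa(x,y)u_\omega(y)\gamma(y)\,dy.$$

Subtracting the two biases gives $\mathbb E\|b_\omega-u_\omega\gamma\|^2=o(1)$. Hence $\mathbb E\|b_\omega\|^2=\Omega(1)$.

The periodization of $\gamma$ is bounded, so $\int(\sum a_\omega u_\omega)^2\gamma=O(\sum a_\omega^2)$ for all real $a_\omega$. Also $\int u_\omega\gamma=0$. By duality,

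$$\sum_\omega b_\omega(x)^2=O\big(\mathrm{Var}_{X\sim\gamma}\,\kappa(x,X)\big).$$

Integrate over $x$ and average over the coins. The left side becomes $\Omega(n^{d/3})$. The right side becomes $O(m)$ times the integrated variance of $f$, which is $o(1)$. □

## IV. A Fully Adaptive Kernel Density Estimator

Our kernel is built from a few frequencies, which are found from the data. Let $L$ be the power of two in $[20\ln n,40\ln n)$, and set

$$Q=[-L/2,L/2)^d,\qquad \tau=n^{-20},\qquad c_k=\hat\rho(k/L)\quad(k\in\mathbb Z^d).$$

Call $k$ *heavy* if $|k|_\infty\le n^{20}$ and $|c_k|\ge\tau$. Testing every candidate would cost $n^{\Theta(d)}$. The next lemma avoids this.

**Lemma 3.** *For $\rho\in\mathcal F$, one can compute at cost $n^{O(d/\log d)}$ a list $\mathcal L\subset\mathbb Z^d$ that contains every heavy frequency, except with probability $e^{-\Omega(n)}$.*

The proof, in Appendix A, adapts the elimination method of Blum, Kalai and Wasserman [15]. That method has been used to find large Fourier coefficients of Boolean functions [16], and Bleichenbacher's frequency search is similar [17].

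The estimator has three steps.

1) Compute $\mathcal L$.
2) Draw a fresh set $Y$ of $n^{81}$ points. For $k\in\mathcal L$, let $\tilde c_k$ be the mean of $\mathrm e(-\langle k,y\rangle/L)$ over $Y$. Keep $\mathcal S=\{k\in\mathcal L:|\tilde c_k|\ge\tau/2\}$.
3) If step 1 aborts or $|\mathcal S|>n^{41}$, return $0$. Otherwise return

$$f(x)=\frac1{|Y|}\sum_{y\in Y}\kappa(x,y),\qquad \kappa(x,y)=\frac{\mathbb 1_Q(x)}{L^d}\sum_{k\in\mathcal S}\cos\frac{2\pi\langle k,x-y\rangle}{L}.\tag{3}$$

Like Isolation Kernel, $\kappa$ is data dependent and has a finite-dimensional feature map. Its kernel mean is computed once.

**Theorem 1.** *The estimator (3) has cost $n^{O(d/\log d)}$, and each evaluation costs $n^{O(1)}$. For all large $n$ and all $\rho\in\mathcal F$, its error is at most $\mathrm{opt}_n(\rho)+1/n$.*

The proof is in Appendix B.

## V. No Estimator Is Both Fast and Adaptive

### A. The reduction

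Let $\lambda_1(\Lambda)$ be the length of a shortest nonzero vector of a lattice $\Lambda$.

**Definition 3.** *In* bounded distance decoding *(BDD), the input is a basis of a lattice $\Lambda\subset\mathbb Q^N$ of rank $N$, a radius $\delta\le\lambda_1(\Lambda)/\log N$, and a point $y$ within distance $\delta$ of $\Lambda$. The bit length is bounded by a fixed polynomial in $N$. The task is to find the lattice point nearest to $y$.*

The following theorem is unconditional.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $C\ge1$ and $0<a\le1$ satisfy*

$$\beta:=\frac{C\log(d/a)}{d}\le\frac1K.$$

*Suppose an estimator of cost $O(n^C)$ satisfies*

$$\sup_{\rho\in\mathcal H_n}\mathbb E\int_{[0,1)^d}|f-\rho|=O(n^{-a}).\tag{4}$$

*Then, for all large $N$, a quantum algorithm solves every BDD instance with probability at least $2/3$ in time $2^{K\beta N}$.*

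The proof is in Appendix C. An $L^2$ error of $O(n^{-a})$ implies (4), and so does an expected total variation error of that order.

**Assumption 1.** *For some $c_0>0$ and some polynomial bound on the bit length, no quantum algorithm solves BDD with probability $2/3$ in time $2^{c_0N}$ for all large $N$.*

This is a form of the exponential hardness on which lattice cryptography relies. It holds if approximating $\lambda_1$ within a factor $N$ takes exponential quantum time [18].

### B. Relation to earlier reductions

We follow Regev's scheme [19], in which decoding a lattice alternates with sampling from its dual. Earlier work moved his problem to few dimensions [20] and to general finite groups [21]. Those reductions use groups of order $2^{\Omega(N\log N)}$. In a fixed dimension, the hidden frequency then has size $2^{\Omega(N\log N)}$ too. This already exceeds the time $2^{O(N)}$ needed to decode the lattice, so no bound on an exponent follows.

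Our reduction uses a group of order $(d/a)^{O(N)}$. It passes through a chain of random sublattices, and it lets the noise wrap around the circle many times. The remaining signal is exponentially small in $N$, but it is only a small negative power of $n$, so an adaptive estimator must detect it.

## VI. Time Complexities

**Theorem 3.** *For every $d\ge2$, there is a fully adaptive estimator of cost $n^{O(d/\log d)}$. Under Assumption 1, there are constants $c>0$ and $d_0$ such that, for every $d\ge d_0$, no weakly adaptive estimator has cost $O(n^{cd/\log d})$.*

*Proof.* The first statement is Theorem 1. A weakly adaptive estimator satisfies (4) with $a=1/(d(d+4))$, for which $\log(d/a)\le5\log d$. Let $c=\min(1,c_0)/(5K)$ and $C=cd/\log d$. Then $C\ge1$ for large $d$, and $K\beta\le\min(1,c_0)$. Theorem 2 now contradicts Assumption 1. □

TABLE I: Cost of matching the best adaptive KDE on $n$ points.

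| Estimator | Cost | Status |
|---|---|---|
| Data independent kernel | $n^{\Theta(d)}$ | Unconditional |
| Data dependent kernel (3) | $n^{O(d/\log d)}$ | Unconditional |
| Any estimator | $n^{\Omega(d/\log d)}$ | Under Assumption 1 |

The lower bound in the first row is Proposition 1. For its upper bound, use (3) with all $|k|_\infty\le n^{20}$ and with $|Y|=n^{O(d)}$.

Theorem 2 has two further consequences under Assumption 1. Put $c'=\min(1,c_0)/K$.

*Fast estimators.* Fix $C\ge1$, and let $d$ be large enough that $a=d\,2^{-c'd/C}\le1$. No estimator of cost $O(n^C)$ has error $O(n^{-a})$ on $\mathcal H_n$. Its rate exponent is thus exponentially small in $d$, while the best bandwidth matrix attains the exponent $1/(d+4)$. This applies to `IKDE` with any isolation mechanism and any correction that can be computed within that cost.

*Gaussian mixtures.* Take $a=1/d$. For all large $d$, learning a mixture of $n$ Gaussians in $\mathbb R^d$ to expected total variation error $n^{-1/d}$ costs $n^{\Omega(d/\log d)}$. This holds even when the covariances are equal and the output need not be a mixture.

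## VII. Discussion

The obstacle is computational. If step 2 of our estimator tests all $|k|_\infty\le n^{20}$, step 1 is unnecessary and $n^{81}$ points suffice in every dimension. This also shows that some hardness assumption is needed: if $\mathrm P=\mathrm{NP}$, the frequencies that pass the test can be listed in time $n^{O(1)}$.

The results have limits. The constants in the two exponents do not match, and the lower bound says nothing for small $d$. Theorem 1 draws more than $n$ points, and it concerns $L^2$ error on $\mathcal F$. Its benchmark does not include bandwidths that vary with the query point. Finally, the lower bound does not obstruct adaptation of the kernel's size alone, which is the aim of `IKDE`.

Several ingredients have precedents. The densities (2) are a low-contrast version of the "parallel pancakes" of [12], [13]. Chains of lattices are used for sieving in [22], and reductions running in small exponential time are studied in [23]. The closest result in spirit is [24], which uses lattices to show that elimination is optimal for average-case $k$-SUM.

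## VIII. Conclusions

Once adaptivity includes orientation, the cost of an adaptive density estimator is $n^{\Theta(d/\log d)}$, under the exponential hardness of lattice decoding. A data dependent kernel attains this cost and improves on every data independent one. No estimator, kernel-based or otherwise, has an exponent that stays bounded as the dimension grows.

## Appendix

### A. Proof of Lemma 3

*Discretization.* Let $M$ be the power of two in $[n^{41},2n^{41})$. Let $\nu$ be the law of $\lfloor MX/L\rfloor \bmod M$ on $\mathbb Z_M^d$, for $X\sim\rho$, and write $\hat\nu(k)=\sum_x\nu(x)\,\mathrm e(-\langle k,x\rangle/M)$.

The $L$-periodization of $\rho$ is $O(1)$, so $\nu(x)=O(L^dM^{-d})\le nM^{-d}$. For a heavy $k$, rounding changes the coefficient by at most $2\pi dn^{20}/M$. Hence $|\hat\nu(k)|\ge\tau/2$.

Let $j=\lceil\frac12\log d\rceil$. Split the coordinates into $j$ blocks, so that $\mathbb Z_M^d=\Gamma_1\times\dots\times\Gamma_j$ with

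$$|\Gamma_i|\le A:=M^{\lceil d/j\rceil}=n^{O(d/\log d)}.$$

*Eliminating one block.* Consider $S$ independent draws from a law $\mu$ on $\Gamma_1\times\Gamma'$ with $\mu(x)\le b/(|\Gamma_1||\Gamma'|)$. Let $0<\sigma\le1$, and assume that $S\ge8An/\sigma$ and that $16$ divides $S$.

Call the first $S/4$ draws *leaders* and the others *reserves*. Group the draws into buckets by their $\Gamma_1$ component. A bucket is *full* if it holds at least $n$ reserves. Take the first $S/16$ leaders that lie in full buckets, and subtract from each the next unused reserve of its bucket. The differences lie in $\Gamma'$. Abort if leaders or reserves run out.

Let $p_u$ be the mass of bucket $u$, and let $p$ be the total mass of the full buckets. The following statements hold except with probability $e^{-\Omega(n)}$.

- Every bucket with $p_u\ge4n/S$ is full, by Chernoff's bound. Hence $1-p\le4An/S\le\sigma/2$.
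- At least $S/16$ leaders lie in full buckets, because $p\ge1/2$.
- No full bucket has more leaders than reserves. Given that a bucket holds $v\ge n$ draws, its number of leaders is hypergeometric with mean $v/4$. It exceeds $v/2$ with probability at most $e^{-v/8}$.

Condition on the buckets of the reserves. Extend the leaders, and the reserves of each full bucket, to infinite independent sequences. The procedure then never aborts, and it agrees with the real one outside the exceptional events. Its outputs are independent with law

$$\mu'=\sum_{u\text{ full}}\frac{p_u}{p}\,\mu_u*\check\mu_u,$$

where $\mu_u$ is the conditional law on $\Gamma'$ in bucket $u$, and $\check\mu_u$ is its reflection. Therefore

$$\mu'(x)\le\frac1p\sum_u p_u\max\mu_u\le\frac{2b}{|\Gamma'|}.$$

If $|\hat\mu(k_1,k')|\ge\sigma$, the Cauchy–Schwarz inequality gives

$$\hat\mu'(k')=\sum_{u\text{ full}}\frac{p_u}{p}|\hat\mu_u(k')|^2\ge\Big(\sum_{u\text{ full}}p_u|\hat\mu_u(k')|\Big)^2\ge\frac{\sigma^2}4 .$$

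*The search.* Let $\tau_*=(\tau/8)^{2^j}$. Start with $S$ draws from $\nu$, where $S$ is the least power of $16$ above $16^jAn/\tau_*^2$. Eliminate every block except the $i$th.

This leaves at least $n/\tau_*^2$ independent draws from a law on $\Gamma_i$ bounded by $2^jn/|\Gamma_i|$. For every heavy $k$, this law has a coefficient of modulus at least $\tau_*$ at the $i$th block of $k$.

Compute all empirical coefficients on $\Gamma_i$. By Hoeffding's inequality they are accurate to $\tau_*/4$, except with probability $e^{-\Omega(n)}$. Keep those of modulus at least $\tau_*/2$. By Parseval's identity there are at most $16\cdot2^jn/\tau_*^2=n^{O(2^j)}$ of them; abort if there are more.

Do this for each $i$. Let $\mathcal L$ be the product of the $j$ lists, with residues represented in $(-M/2,M/2]$. It contains every heavy frequency. The cost is

$$A^{O(1)}n^{O(j2^j)}=n^{O(d/\log d)+O(\sqrt d\log d)}=n^{O(d/\log d)}.\qquad\square$$

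### B. Proof of Theorem 1

Write $J(g)=\int(1+|\eta|)|\hat g(\eta)|\,d\eta$. We first show that only mixtures with polynomially bounded $J$ need to be considered.

**Lemma 4.** *Let $\rho\in\mathcal F$, and let $g$ be a mixture of at most $n$ Gaussians. Deleting some of its terms gives a function $g'$ with $\|g'-\rho\|^2\le\|g-\rho\|^2+2n^{-3}$ and $J(g')=O(n^{16})$.*

*Proof.* If $\|g-\rho\|\ge\|\rho\|$, take $g'=0$. Otherwise $\|g\|\le2\|\rho\|=O(1)$. Write $g=\sum w_i\varphi_i$, and delete the terms with $w_i\int\varphi_i\rho\le n^{-4}$. Since $0\le g'\le g$, expanding the square proves the first claim.

Consider a remaining term $w\varphi$, with principal standard deviations $\sigma_1,\dots,\sigma_d$. Let $\Pi_+=\prod\max(\sigma_l,1)$ and $\Pi_-=\prod\min(\sigma_l,1)$. In the principal axes, $\rho(x)\le B\prod e^{-|x_l|/\sqrt d}$. Hence $\int\varphi\rho=O(1/\Pi_+)$, and so $w=\Omega(n^{-4}\Pi_+)$.

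Also $w^2/(\Pi_+\Pi_-)=O(\|w\varphi\|^2)=O(1)$. Together these give $\Pi_-=\Omega(n^{-8})$. Therefore $J(\varphi)=O(\Pi_-^{-2})=O(n^{16})$. □

Let $\rho^\circ=\mathbb 1_Q\sum_{z\in\mathbb Z^d}\rho(\cdot+Lz)$, whose Fourier transform at $k/L$ is $c_k$. Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]^d$ and supported in $(-\frac12,\frac12)^d$. Put $\chi(x)=\chi_0(x/L)$. The tail bound on $\rho$ gives

$$\|\rho^\circ-\rho\|+\|\rho^\circ-\chi\rho\|=O(n^{-4}).$$

Let $g$ and $g'$ be as in Lemma 4. Then $\|\rho^\circ-\chi g'\|\le\|g-\rho\|+O(n^{-3/2})$. Put

$$b_k=\widehat{\chi g'}(k/L)=L^d\int\hat g'(\eta)\,\hat\chi_0(k-L\eta)\,d\eta.$$

We have $1+|k|/L\le(1+|\eta|)(1+|k-L\eta|)$, and $\hat\chi_0$ decays rapidly. Hence

$$L^{-d}\sum_k(1+|k|/L)\,|b_k|=O(J(g'))=O(n^{16}).\tag{5}$$

By Lemma 3 and Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, the list $\mathcal L$ contains every heavy frequency and $|\tilde c_k-c_k|\le\tau^2$ on $\mathcal L$. Then $\mathcal S$ contains every heavy frequency. Parseval's identity gives $|\mathcal S|=O(L^d\tau^{-2})\le n^{41}$.

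A frequency $k\notin\mathcal S$ has $|c_k|<\tau$ or $|k|>n^{20}$. In both cases $|c_k|\le Ln^{-20}(1+|k|/L)$. Using $|c_k|^2\le|c_k-b_k|^2+2|c_k||b_k|$ and (5),

$$L^{-d}\sum_{k\notin\mathcal S}|c_k|^2\le\|\rho^\circ-\chi g'\|^2+O(Ln^{-4}).$$

The estimate $f$ is the real part of $L^{-d}\mathbb 1_Q(x)\sum_{k\in\mathcal S}\tilde c_k\,\mathrm e(\langle k,x\rangle/L)$. Thus

$$\|f-\rho^\circ\|^2\le n^{41}\tau^4+\|\rho^\circ-\chi g'\|^2+O(Ln^{-4}).$$

Taking the infimum over $g$ gives $\|f-\rho\|\le\mathrm{opt}_n(\rho)+O(n^{-3/2})$.

On the exceptional event $\|f\|^2\le n^{41}$, so that event contributes $e^{-\Omega(n)}$ to the squared error. Arithmetic with $O(\log n)$ bits suffices. The preprocessing costs $n^{O(d/\log d)}$, and an evaluation sums at most $n^{41}$ terms. □

### C. Proof of Theorem 2

Let $\Lambda^*$ be the dual of a lattice $\Lambda$ of rank $N$. Let $D_{\Lambda^*,r}$ be the law on $\Lambda^*$ proportional to $\gamma_r$. A *$\delta$-decoder* for $\Lambda$ returns the nearest lattice point to any input within distance $\delta$ of $\Lambda$. We use four known facts.

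**(F1)** (Poisson summation.) If $v\sim D_{\Lambda^*,r}$, then $\mathbb E\,\mathrm e(\langle v,w\rangle)=\gamma_{1/r}(\Lambda+w)/\gamma_{1/r}(\Lambda)$. In particular, $\gamma_s(\Lambda+w)\le\gamma_s(\Lambda)$.

**(F2)** [25, Lemma 1.5]. For all $w$ and $s>0$, the points of $\Lambda+w$ longer than $s\sqrt N$ have total $\gamma_s$-weight at most $2\cdot5^{-N}\gamma_s(\Lambda)$.

**(F3)** [19, Lemma 3.14, with the error bound from its proof]. Given a $\delta$-decoder for $\Lambda$ with $\delta<\lambda_1(\Lambda)/2$ as an oracle, a polynomial-time quantum algorithm samples $D_{\Lambda^*,\sqrt N/(\sqrt2\delta)}$ within total variation $2^{-c_1N}$. Here $c_1>0$ is absolute.

**(F4)** [26]. In polynomial time one can find a lattice point whose distance to a given point is within a factor $2^{N/2}$ of the minimum.

*Parameters.* Let $\theta=1/\lceil4d/a\rceil$. Let $P$ be the least prime with $P^{d-1}\ge(10/\theta)^N$, and put $n=P^3$. Let $T=O(n^C)$, with $T\ge n$, bound the cost of the estimator.

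Since $\ln(10/\theta)>\pi$, we have $\ln n\ge3\pi N/d$. Since $10/\theta\le(d/a)^7$, we have $n=O((d/a)^{42N/d})$. Therefore

$$e^{-3\pi\theta^2N}\ge n^{-d\theta^2}\ge n^{-a/2},\qquad T=O(2^{42\beta N}).\tag{6}$$

We take $K>42$, so that $T2^{-N}\to0$. Throughout, $N$ is large.

**Step 1: a chain of sublattices.** Let $\Lambda_0$ and $\delta_0$ be the input lattice and radius. Define

$$\delta_i=\delta_0\theta^{-i},\qquad \ell_i=3\cdot2^i\delta_i/\theta.$$

We have $\lambda_1(\Lambda_0)\ge\ell_0$, because $\log N\ge3/\theta$.

Suppose $\lambda_1(\Lambda_i)\ge\ell_i$. Let $\Lambda_{i+1}$ be the kernel of a uniformly random homomorphism $\Lambda_i\to\mathbb Z_P^{d-1}$. This map is onto except with probability at most $P^{d-1-N}$.

By a packing argument, at most $(4/\theta+1)^N\le(5/\theta)^N$ nonzero vectors of $\Lambda_i$ are shorter than $\ell_{i+1}=2\ell_i/\theta$. None lies in $P\Lambda_i$, so each is in the kernel with probability $P^{-(d-1)}$. Hence $\lambda_1(\Lambda_{i+1})\ge\ell_{i+1}$ except with probability $2^{-N}$.

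With probability $1-o(1)$ we obtain $\Lambda_0\supset\dots\supset\Lambda_N$ with

$$\Lambda_i/\Lambda_{i+1}\cong\mathbb Z_P^{d-1},\qquad \lambda_1(\Lambda_i)\ge3\cdot2^i\delta_i/\theta .\tag{7}$$

Linear algebra modulo $P$ gives bases, and generators of the quotients, of polynomial bit length. By (F4) and (7), $\Lambda_N$ has a polynomial-time $\delta_N$-decoder.

In Steps 2 and 3, fix $i<N$ and write $\Lambda=\Lambda_i$, $\Lambda'=\Lambda_{i+1}$ and $\delta=\delta_i$. Let $u_1,\dots,u_{d-1}\in\Lambda$ generate $\Lambda/\Lambda'$, and write $U\xi=\sum\xi_lu_l$. A point within distance $\delta$ of $\Lambda$ has the form

$$y\in z-U\xi+\Lambda',\qquad |z|\le\delta,$$

where $\xi\in\mathbb Z^{d-1}$ is unique modulo $P$. We recover $\xi\bmod P$ from draws of

$$v\sim D_{\Lambda'^*,r},\qquad r=\frac{\sqrt N}{\sqrt2\,\delta_{i+1}}=\frac{\theta\sqrt N}{\sqrt2\,\delta}.$$

**Step 2: from dual vectors to a ridge density.** Assume for now that $|\xi|\le\theta P$. Let $E_1,\dots,E_{d-1}$ have density proportional to $\gamma_{\sqrt N/P}$, and let $E_d$ have density proportional to $\gamma_{\theta\sqrt N}$, all independent. Define

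$$W=\big(\langle v,u_1\rangle+E_1,\ \dots,\ \langle v,u_{d-1}\rangle+E_{d-1},\ \langle v,y\rangle+E_d\big)\bmod1 .$$

Put $\omega=(\xi,1)$ and

$$s^2=r^2|z|^2+N|\xi|^2/P^2+\theta^2N\in[\theta^2N,\,3\theta^2N].$$

**Lemma 5.** *The density of $W$ on $[0,1)^d$ is uniformly within $O(2^{-N})$ of $G_s(\langle\omega,\cdot\rangle)$.*

*Proof.* By (F1), for $(k,j)\in\mathbb Z^{d-1}\times\mathbb Z$,

$$\mathbb E\,\mathrm e(\langle(k,j),W\rangle)=\frac{\gamma_{1/r}\big(\Lambda'+U(k-j\xi)+jz\big)}{\gamma_{1/r}(\Lambda')}\;e^{-\pi N|k|^2/P^2}\,e^{-\pi\theta^2Nj^2}.\tag{8}$$

We record three observations. First, $\lambda_1(\Lambda)\ge3\delta/\theta>\sqrt2\delta/\theta=\sqrt N/r$, so (F2) gives

$$1\le\gamma_{1/r}(\Lambda')\le\gamma_{1/r}(\Lambda)\le1+O(5^{-N}).$$

Second, by (F1), the sum of $e^{-\pi N|k|^2/P^2}$ over any residue class of $k$ modulo $P$ is $O(1)$. Third, as the class of $k$ varies with $j$ fixed, the sets in the numerator of (8) partition $\Lambda+jz$.

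It follows that the sum of (8) over $k$ is $O(e^{-\pi\theta^2Nj^2})$. The terms with $|j|>1/(2\theta)$ therefore total $O(e^{-\pi N/4})$. So do the corresponding coefficients of $G_s$.

Now let $|j|\le1/(2\theta)$. Every point of $\Lambda+jz$ other than $jz$ has length at least $2.5\,\delta/\theta>\sqrt N/r$. By (F2), these points contribute $O(5^{-N})$ to the sum of (8) over $k$.

The point $jz$ contributes only when $k=j\xi+Pb$ with $b\in\mathbb Z^{d-1}$. If $b\ne0$, then $|k|/P\ge|b|-\frac12\ge|b|/2$, so these terms total $O(e^{-\pi N/4})$. The term with $b=0$ lies at frequency $j\omega$ and equals $(1+O(5^{-N}))\,e^{-\pi s^2j^2}$.

The two Fourier series thus differ by $O(e^{-\pi N/4})=O(2^{-N})$ in $\ell^1$. □

Given $W=w$, output $w+b$ with probability $\gamma(w+b)/\gamma(\mathbb Z^d)$ for each $b\in\mathbb Z^d$, and otherwise reject. These probabilities sum to at most $1$ by (F1), and the acceptance probability is $\Omega(1)$. An accepted point has law within total variation $O(2^{-N})$ of $\rho_{\omega,s}$.

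Since $1\le s\le P$ and $|\omega|\le P=n^{1/3}$, Lemma 2 applies. Hence $O(T)$ draws of $v$ yield $T$ points whose joint law is within $o(1)$ of an independent sample from a member of $\mathcal H_n$. That member is within $e^{-n}$ of $\rho_{\omega,s}$ in $L^1$.

The estimator reads at most $T$ digits of any point. These digits can be generated in time polynomial in $T$ and $N$, with a further total variation error of $2^{-N}$ per point.

**Step 3: reading the hidden frequency.** Run the estimator on these points to obtain $f$. Choose $w$ uniformly in $[0,1)^d$. For each $l<d$, evaluate $f$ on the grid

$$x_{pq}=w+(p\,\mathbf e_l+q\,\mathbf e_d)/P\bmod1,\qquad p,q\in\mathbb Z_P,$$

where $\mathbf e_l$ denotes a coordinate vector. Compute

$$A_l(b)=\frac1{P^2}\sum_{p,q}\frac{f(x_{pq})}{\gamma(x_{pq})}\,\mathrm e\Big(-\frac{bp+q}{P}\Big),\qquad b\in\mathbb Z_P.$$

Let $\varepsilon=e^{-\pi s^2}$. Then $\varepsilon\to0$, and $\varepsilon\ge n^{-a/2}$ by (6).

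Suppose first that $f=\rho_{\omega,s}$. In the first series of (2), only the terms with $j\equiv1$ and $j\xi_l\equiv b\pmod P$ survive. So $A_l(b)=0$ for $b\not\equiv\xi_l$, while

$$|A_l(\xi_l)|\ge\big(\varepsilon-O(\varepsilon^4)\big)/Z\ge\varepsilon/2.$$

For the actual $f$, each $A_l(b)$ differs from this value by at most the grid average of $|f-\rho_{\omega,s}|/\gamma$. Each grid point is uniform on $[0,1)^d$, where $\gamma\ge e^{-\pi d}$. By (4), Markov's inequality and Step 2, all $d-1$ averages are below $\varepsilon/5$ with probability $1-o(1)$. The maximizer of $|A_l|$ is then $\xi_l\bmod P$ for every $l$.

To remove the assumption $|\xi|\le\theta P$, fix $O(1)$ shifts $\zeta\in\mathbb Z^{d-1}$ such that every residue class has a representative within distance $\theta P$ of one of them. Run the procedure on each $y+U\zeta$, which replaces $\xi$ by $\xi-\zeta$, and add $\zeta$ to the answer. With probability at least $1/2$, the resulting candidates include $\xi\bmod P$. After $R$ independent repetitions, they include it except with probability $2^{-R}$.

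To choose among the candidates $\xi'$, average $\cos2\pi\langle v,y+U\xi'\rangle$ over $n^2$ fresh draws of $v$. By (F1), (F2) and (6), the mean is at least $\frac12e^{-\pi\theta^2N}\ge\frac12n^{-1/2}$ if $\xi'\equiv\xi$, and is $O(5^{-N})$ otherwise. Select the candidate with the largest average. For $R$ polynomial in $N$, Hoeffding's inequality shows that the whole procedure fails on a given $y$ with probability at most $2^{-R}+e^{-\Omega(n)}$.

All inputs $y$ that arise below have at most $\ell$ bits, for a fixed polynomial $\ell=\ell(N)$. Take $R=\ell+N$, and use the same draws of $v$ and the same coins for every input. A union bound shows that, except with probability $O(2^{-N})$, they define a *deterministic* procedure that is correct on all such $y$ within distance $\delta$ of $\Lambda$. It uses $(TN)^{O(1)}$ draws and time.

**Step 4: descending the chain.** Suppose we have a deterministic $\delta_{i+1}$-decoder for $\Lambda_{i+1}$. By (7), $\delta_{i+1}<\lambda_1(\Lambda_{i+1})/2$. So (F3) supplies the draws of $v$ needed in Step 3. Store them as classical data.

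We obtain a deterministic $\delta_i$-decoder for $\Lambda_i$ as follows. On input $y$, find $\xi\bmod P$ by Step 3. The point $y+U\xi$ is within distance $\delta_i\le\delta_{i+1}$ of $\Lambda_{i+1}$. Decode it there and subtract $U\xi$.

Each decoder calls the next one exactly once, so their running times add. Hence every decoder runs in time $(TN)^{O(1)}$. Its inputs come from the original target, or from the polynomial-time algorithm of (F3), after at most $N$ translations by vectors $U\xi$. They therefore have polynomial bit length, as Step 3 requires.

After $N$ levels we have a $\delta_0$-decoder for $\Lambda_0$, which solves the instance. By (6), both the total time and the total number of draws are at most $2^{K_0\beta N}$ for large $N$, where $K_0$ is absolute. Replacing exact draws by those of (F3) adds at most $2^{K_0\beta N}2^{-c_1N}$ to the failure probability.

Take $K=\max(43,\,K_0,\,2K_0/c_1)$. Since $\beta\le1/K$, the total failure probability is $o(1)$, and the running time is at most $2^{K\beta N}$. □
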